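# How Much of the Snake Is Wasted? A Cube-Root Law for Sampling Binary Matrices with Fixed Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of the Snake algorithm of Nie, Wang and Zhang explores an alternating path in an $m\times n$ binary matrix, flips the first loop it closes, and discards the rest. We ask how large the discarded part can be. Let $C$ be the cost of a step, $L$ the number of flipped entries, and $\mu=\min\{m,n\}$. We prove that $\mathbb E(C^3)=O(\mu\,\mathbb E(L))$ for every matrix, and that $C/\sqrt\mu$ has uniformly Gaussian tails. A matching construction determines, up to constants, all possible pairs $(\mathbb E(C),\mathbb E(L))$. In particular, the worst-case work per flipped entry is $\Theta(\mu^{1/3})$. If no row is nearly full, or no column is nearly empty, the work per flipped entry is bounded, and it tends to $2$ as the expected path length grows. The universal bounds follow from the observation that the path jumps between rows with probabilities proportional to a quasi-metric.

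## 1 Introduction

Conditional tests in ecology and psychometrics compare an observed binary matrix with random matrices that have the same row and column sums. These matrices are usually generated by a Markov chain. The swap algorithm (Besag and Clifford, 1989) proposes a random $2\times2$ submatrix and flips it if it is a checkerboard. It mixes in polynomial time for all margins (Fu et al., 2026), but on a sparse matrix nearly every proposal fails.

The Snake algorithm of Nie et al. (2026) has no failed proposals. It follows a random path through alternating zeros and ones, and flips the first loop that appears. The short loop algorithm for ice models uses the same mechanism (Barkema and Newman, 1998). Some work is still lost, because the tail of the path leading to the loop is thrown away. How much can be lost in this way?

Let $C$ be the cost of one step and $L$ the number of flipped entries. The best previous estimates we know are those of Nie et al. (2026, Theorems 2–6). They prove $\mathbb E(C)=O(\sqrt{m+n}\log(m+n))$ for all margins. They show that the work per flipped entry, $\mathbb E(C)/\mathbb E(L)$, is bounded for bounded margins and for balanced, nearly square matrices. They also bound it by $O(\log^{13}(m+n))$ when all row densities are at most a constant below $1/2$, or all column densities are at least a constant above $1/2$. These results are compatible with a bounded ratio for all margins. We show that the ratio can be polynomially large, and we find its exact order. With $\mu=\min\{m,n\}$, our results are as follows.

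- (Cost) Every matrix satisfies $\mathbb E(C)=O(\sqrt\mu)$.
- (Cube-root law) Every matrix satisfies $\mathbb E(C^3)=O(\mu\,\mathbb E(L))$, and this is sharp at every scale. The worst-case work per flipped entry is $\Theta(\mu^{1/3})$. It is attained on margins where the swap algorithm needs only constant work per flipped entry.
- (One-sided margins) If the row densities are bounded away from $1$, or the column densities are bounded away from $0$, the ratio is bounded. Long paths then waste asymptotically one half of their work.

These are birthday problems for a Markov chain. The independent case is treated by Camarri and Pitman (2000). Kim et al. (2010) bound the self-intersection time of chains with a uniform stationary law in terms of their mixing behavior. Bencs et al. (2026) and Dozier (2026) study non-backtracking walks on undirected graphs. The Snake path is a walk on an arbitrary orientation of a complete bipartite graph. It can be reducible, and its stationary law can be far from uniform. Our universal bounds use a triangle inequality in place of any mixing assumption.

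Section 2 describes the path and this triangle inequality. Section 3 states the results and outlines the arguments. Complete proofs are in Appendix A.

## 2 The Snake Path

Let $\Sigma(\mathbf r,\mathbf c)$ be the set of $m\times n$ binary matrices with row sums $r_i$ and column sums $c_j$. As in Nie et al. (2026), constant rows and columns are deleted, so $1\le r_i\le n-1$ and $1\le c_j\le m-1$. Put $z_i=n-r_i$, $\mathbf r_{\max}=\max_i r_i$, $\mathbf c_{\min}=\min_j c_j$ and $[k]=\{1,\dots,k\}$. The letters $K$ and $\gamma$ denote positive constants that may change from line to line. All constants, including those in asymptotic notation, are absolute unless stated otherwise.

Given $M\in\Sigma(\mathbf r,\mathbf c)$, form a directed graph whose vertices are the rows and columns. Draw an arc from row $i$ to column $j$ if $M(i,j)=0$, and from column $j$ to row $i$ if $M(i,j)=1$. Let $P$ be the kernel of simple random walk on this graph.

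One Snake step chooses a uniform arc $(V_0,V_1)$ and continues the walk until

$$\tau=\min\{t: V_t\in\{V_0,\dots,V_{t-1}\}\}.$$

If $V_\tau=V_s$ with $s<\tau$, it flips the $L=\tau-s$ entries on the resulting cycle. The number of inner-loop iterations is $C=\tau-1$, and $4\le L\le\tau$. The map $M\mapsto(1-M)^\top$ exchanges rows with columns and leaves the directed graph unchanged.

### 2.1 Motivation: From rejections to discarded tails

The following heuristic is made precise in Theorem 3. Suppose that two generalist species occupy almost every habitat, and that a fraction $1/\ell$ of the habitats contain one generalist and nothing else. These two rows and $n/\ell$ columns form a trap. The path falls into it after about $\ell$ steps and then closes a loop of length four.

Before reaching the trap, the path meets itself with probability about $\ell^2/\mu$, in which case the loop has length about $\ell$. Thus $\mathbb E(L)\approx1+\ell^3/\mu$, which stays bounded up to $\ell=\mu^{1/3}$. Our main task is to show that no arrangement of traps does worse.

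### 2.2 The row chain

The successive rows visited by the walk form a Markov chain with kernel

$$Q(i,k)=\frac{\rho(i,k)}{z_i},\qquad \rho(i,k)=\sum_{j=1}^n\frac{(1-M(i,j))\,M(k,j)}{c_j}.$$

Here $\rho(i,i)=0$ and $\sum_k\rho(i,k)=z_i$. Any three bits satisfy $(1-x)y\le(1-x)u+(1-u)y$. Summing over columns gives

$$\rho(b,k)\le\rho(b,i)+\rho(i,k)\qquad\text{for all rows }b,i,k. \tag{1}$$

So $\rho$ is a quasi-metric: it satisfies the triangle inequality, but need not be symmetric or separate points. By (1), either $b$ is likely to jump to $i$, or $i$ inherits the likely destinations of $b$. This forces a long path to accumulate rows to which it can return.

## 3 Theoretical analysis

All probabilities in this section refer to one Snake step from a fixed matrix $M$.

### 3.1 Computational cost

**Theorem 1 (Birthday bound).** *For every $M$ and every $t\ge0$,*

$$\mathbb P(C>t)\le K\exp(-\gamma t^2/\mu).$$

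*In particular, $\mathbb E(C)=O(\sqrt\mu)$.*

This removes both the logarithm and the dependence on the longer side from Theorem 4 of Nie et al. (2026). Theorem 3 below shows that the order $\sqrt\mu$ is attained for every shape of matrix.

### 3.2 Work per flipped entry

**Theorem 2 (Cube-root law).** *For every $M$,*

$$\mathbb E(C^3)\le K\mu\,\mathbb E(L).$$

*Consequently, $\mathbb E(C)/\mathbb E(L)=O(\mu^{1/3})$.*

Theorems 1 and 2 come from one estimate, Proposition 1 in Appendix A.2. At each time, weight the probability of returning to an earlier row by the time since that row was visited. Along a self-avoiding path of $T\ge m^{1/3}$ rows, these weighted probabilities sum to $\Omega(T^3/m)$, apart from a very unlikely event. To prove this, we order the rows by their numbers of zeros and locate the smallest scale on which the path spends a substantial time. Two applications of (1) at that scale give the bound.

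Theorem 2 and the inequalities $4\le L\le C+1$ are, up to constants, the only restrictions on the two means.

**Theorem 3 (Sharpness).** *Let $m,n$ be given, and suppose that $\ell\ge24$ and $\max\{1,\ell^3/\mu\}\le\lambda\le\ell$. There are margins $\mathbf r,\mathbf c$ with the following properties.*

1. *Every $M\in\Sigma(\mathbf r,\mathbf c)$ has $\mathbb E(C)\asymp\ell$ and $\mathbb E(L)=O(\lambda)$, and some $M$ has $\mathbb E(L)\asymp\lambda$.*
2. *No entry is constant on $\Sigma(\mathbf r,\mathbf c)$.*
3. *From every $M\in\Sigma(\mathbf r,\mathbf c)$, a swap proposal succeeds with probability $\Omega(1)$.*

Taking $\ell=\mu^{1/3}$ and $\lambda=1$ for large $\mu$ gives

$$\max_M\frac{\mathbb E(C)}{\mathbb E(L)}=\Theta\big(\min\{m,n\}^{1/3}\big).$$

The loss occurs at every state, so burn-in does not remove it. By the second property, neither does deleting forced entries.

### 3.3 Rate optimality under a one-sided condition

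The trap uses both nearly full rows and nearly empty columns. Excluding either one is enough to make the ratio bounded. Define

$$p_k=\frac1n\sum_{j=1}^n\frac{M(k,j)}{c_j},\qquad \sigma^2=\frac1n+\sum_{k=1}^m p_k^2 .$$

The probability vector $p$ also appears in the proof of Lemma 2 of Nie et al. (2026).

**Theorem 4 (One-sided margins).** *Fix $0<\Delta<1$ and assume $\mathbf r_{\max}\le\Delta n$. Then*

$$\mathbb E(C)\asymp\mathbb E(L)\asymp1/\sigma,$$

*with constants depending only on $\Delta$. Along any sequence of such matrices with $\mathbb E(C)\to\infty$, the ratio $L/C$ converges in distribution to the uniform law on $[0,1]$, and*

$$\frac{\mathbb E(C)}{\mathbb E(L)}\longrightarrow2 .$$

*The same conclusions hold if $\mathbf c_{\min}\ge(1-\Delta)m$, with $\sigma$ computed from $(1-M)^\top$.*

This covers the sparse, balanced and half-balanced regimes of Nie et al. (2026). In the last regime it replaces $\log^{13}(m+n)$ by a constant and moves the row-density threshold from $1/2$ to $1$. The limit $2$ was known for permutation matrices from their Lemma 3.

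One cannot allow $\Delta$ to approach $1$. For $\lambda=1$ and $m\le n$, the margins constructed in Theorem 3 satisfy $\mathbf r_{\max}\le(1-\frac1{2\ell})n$ and have ratio of order $\ell$.

The proof of Theorem 4 shows that the row chain, observed at random times, forgets its starting point at a rate depending only on $\Delta$. A long path then splits into nearly independent blocks, and exchangeability locates the start of the loop.

## 4 Conclusion

The Snake algorithm always finds a loop in $O(\sqrt\mu)$ expected time. Under a one-sided density condition, a long path flips about half of what it explores on average. For general margins this fraction can fall to order $\mu^{-1/3}$, and no further.

These results concern a single transition and do not give mixing-time bounds. We have not determined the best dependence on $\Delta$ in Theorem 4. It would also be interesting to treat the directed variant of Snake, whose forbidden diagonal can violate (1).

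## Appendix A. Proofs of the theoretical results

### A.1 Path notation

We continue the walk $(V_t)$ forever on the unmodified matrix $M$. It is a Markov chain with kernel $P$. Let $B_0,B_1,\dots$ be its successive rows, and let $N$ be the number of rows among $V_0,\dots,V_{\tau-1}$. Then $B_0,\dots,B_{N-1}$ are distinct, $N\le m$, and $C\le2N$. For a set $S$ of rows, write

$$Q(i,S)=\sum_{k\in S}Q(i,k),\qquad \nu(S,u)=\#\{0\le t<u:B_t\in S\}.$$

The weighted sum of return probabilities is

$$H(T)=\sum_{0\le s\le t<T}(t+1-s)\,Q(B_t,B_s).$$

A return to an old row may be preceded by a repeated column that closes a shorter loop. The first lemma shows that this costs only a constant factor.

**Lemma 1.** $\mathbb E(H(N))\le\frac32\mathbb E(L)$.

*Proof.* Put $\psi_u=\sum_{s\le u}(u+1-s)P(V_u,V_s)$. On $\{u<\tau\}$, this is the conditional expectation of $L\mathbf 1\{\tau=u+1\}$ given $V_0,\dots,V_u$. Hence $\mathbb E\sum_{u<\tau}\psi_u=\mathbb E(L)$.

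One step of the row chain is two steps of the walk, so the Markov property gives

$$2\,\mathbb E(H(N))\le\mathbb E\sum_{0\le s\le t<\tau}(t+2-s)\,\mathbf 1\{V_{t+2}=V_s\}.$$

A nonzero term must have $t\in\{\tau-2,\tau-1\}$, and for each $t$ at most one $s$ contributes. The value $t=\tau-2$ contributes $L$. With $u=\tau-L$, the value $t=\tau-1$ contributes at most

$$L+\sum_{s\le u}(u+1-s)\,\mathbf 1\{V_{\tau+1}=V_s\}.$$

Since $V_\tau=V_u$, the conditional expectation of the last sum given the path up to $\tau$ is $\psi_u$. This is at most $\sum_{v<\tau}\psi_v$. The total expectation is therefore at most $3\mathbb E(L)$. ∎

### A.2 A lower bound on return probabilities

**Lemma 2.** *Let $b$ be a row and let $\theta,\beta>0$ satisfy $\sum_k(Q(b,k)-\theta)_+\ge\beta$. Put $F_b=\{k:Q(b,k)\ge\theta\}$. Then*

$$Q(i,F_b)\ge\beta z_b/z_i\qquad\text{for every }i\notin F_b.$$

*In particular, $F_b$ contains every row $i$ with $z_i<\beta z_b$.*

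*Proof.* If $i\notin F_b$, then $\rho(b,i)<\theta z_b$. By (1), $\rho(i,k)\ge z_b(Q(b,k)-\theta)$. Sum over $k\in F_b$ and divide by $z_i$. The last claim follows from $Q(i,F_b)\le1$. ∎

**Proposition 1.** *There are absolute constants $\gamma_0,\gamma,K>0$ with the following property. For an integer $T$ with $m^{1/3}\le T\le m$, let $\mathcal B_T$ be the event that $B_0,\dots,B_{T-1}$ are distinct and $H(T)<\gamma_0T^3/m$. Then*

$$\mathbb P(\mathcal B_T)\le K\exp\big(-\gamma T^{6/5}m^{-1/5}\big).$$

*Proof.* Relabel the rows so that $z_1\le\dots\le z_m$. Set

$$\Lambda=4^{41},\qquad D=\frac{T}{8^5\Lambda}\Big(\frac Tm\Big)^{1/10}.$$

Bounded values of $m$ can be absorbed into $K$. Since $T\ge m^{1/3}$, we may therefore assume $D\ge2$.

Let $\mathcal S$ consist of the initial segments $[k]$ and all nonempty sets of the form $\{k:Q(b,k)\ge\theta\}$. There are at most $2m^2$ such sets. Call the path *regular* if

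$$\Big|\nu(S,u)-\sum_{t<u}Q(B_t,S)\Big|\le D\qquad\text{for all }S\in\mathcal S,\ u\le T. \tag{2}$$

The expression inside the absolute value differs by at most $1$ from the martingale $\sum_{t<u}(\mathbf 1_S(B_{t+1})-Q(B_t,S))$. By Azuma's inequality, regularity fails with probability at most $4m^3\exp(-D^2/(8T))$. Now $D^2/T$ is a constant multiple of $T^{6/5}m^{-1/5}\ge m^{1/5}$. The factor $m^3$ can thus be absorbed, and the failure probability has the required bound.

It remains to show that $H(T)\ge\gamma_0T^3/m$ on every regular path whose first $T$ rows are distinct. Fix such a path.

*Step 1: choosing a scale.* For integers $a\ge0$, let $A_a=\{i\in[m]:i\le m\Lambda^{-a}\}$. Choose the largest $a$ such that $\nu(A_a,T)\ge4^{-a}T$. It exists because $a=0$ qualifies and $A_a$ is eventually empty. Put

$$\beta=4^{-a}/8,\qquad\theta=\beta\Lambda^a/m.$$

Then $\nu(A_a,T)\ge8\beta T$ and $\nu(A_{a+1},T)<2\beta T$. Distinctness gives $4^{-a}T\le m\Lambda^{-a}$, that is, $4^{40a}\le m/T$. Therefore

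$$D\le\beta^4T/(8\Lambda). \tag{3}$$

By (2) and (3), $\sum_{t<T}Q(B_t,A_a)\ge7\beta T$. Times with $B_t\in A_{a+1}$ contribute at most $2\beta T$ to this sum, as do times with $Q(B_t,A_a)<2\beta$. Hence the set

$$G=\{t<T:\ B_t\notin A_{a+1},\ Q(B_t,A_a)\ge2\beta\}$$

has at least $3\beta T$ elements. Since $\beta T\ge D\ge2$, we can choose $u\le T$ so that at least $\beta T$ elements of $G$ are smaller than $u$ and at least $\beta T$ are not.

For each $t\in G$,

$$\sum_k(Q(B_t,k)-\theta)_+\ge Q(B_t,A_a)-\theta|A_a|\ge\beta.$$

Thus Lemma 2 applies to $b=B_t$.

*Step 2: the early path visits many rows with few zeros.* Let $k_0$ be the first row outside $A_{a+1}$, so that $k_0>m\Lambda^{-a-1}$. Put $x=z_{k_0}$ and $S=\{i:z_i\le x/\beta\}$. This is an initial segment containing $[k_0]$.

Suppose $s\in G$ and $B_s\notin S$. Every $i\le k_0$ has $z_i\le x<\beta z_{B_s}$, and so belongs to $F_{B_s}$ by Lemma 2. It follows that $Q(B_s,S)\ge k_0\theta\ge\beta/\Lambda$. Thus every $s\in G$ satisfies

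$$\mathbf 1_S(B_s)+Q(B_s,S)\ge\beta/\Lambda.$$

Sum over $s\in G$ with $s<u$ and use (2). This gives $2\nu(S,u)+D\ge\beta^2T/\Lambda$, so by (3),

$$\nu(S,u)\ge\beta^2T/(4\Lambda). \tag{4}$$

*Step 3: late rows can return to many early rows.* Fix $t\in G$ with $t\ge u$, and write $F=F_{B_t}$. Since $B_t\notin A_{a+1}$, we have $z_{B_t}\ge x$. Lemma 2 then gives

$$\mathbf 1_F(i)+Q(i,F)\ge\beta^2\qquad\text{for every }i\in S.$$

Sum this over the visits to $S$ before time $u$. By (2) and (4), $2\nu(F,u)+D\ge\beta^4T/(4\Lambda)$. By (3),

$$\nu(F,u)\ge v:=\beta^4T/(16\Lambda).$$

Each time $s$ counted by $\nu(F,u)$ has $Q(B_t,B_s)\ge\theta$, and the corresponding weights $t+1-s$ are distinct positive integers. The time $t$ therefore contributes at least $\theta v^2/2$ to $H(T)$. There are at least $\beta T$ such times, so

$$H(T)\ge\frac{\beta^{10}\Lambda^a}{512\Lambda^2}\cdot\frac{T^3}{m}\ge\frac{1}{8^{13}\Lambda^2}\cdot\frac{T^3}{m}.$$

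This proves the proposition with $\gamma_0=8^{-13}\Lambda^{-2}$. ∎

### A.3 Proofs of Theorems 1 and 2

Replacing $M$ by $(1-M)^\top$ if necessary, assume $\mu=m$.

*Proof of Theorem 1.* Let $\eta_t=\sum_{s\le t}Q(B_t,B_s)$. When $B_0,\dots,B_t$ are distinct, this is the conditional probability that $B_{t+1}$ repeats a row. Since $(1-y)e^y\le1$, the process

$$\mathbf 1\{B_0,\dots,B_T\text{ are distinct}\}\,\exp\Big(\sum_{t<T}\eta_t\Big)$$

is a supermartingale with initial value $1$. Also $\sum_{t<T}\eta_t\ge H(T)/T$. For $m^{1/3}\le T\le m$, Markov's inequality and Proposition 1 give

$$\mathbb P(N>T)\le e^{-\gamma_0T^2/m}+\mathbb P(\mathcal B_T)\le Ke^{-\gamma T^2/m},$$

where we used $T^{6/5}m^{-1/5}\ge T^2/m$. For $T<m^{1/3}$ the bound holds after increasing $K$, and for $T>m$ the probability is zero. The theorem follows from $C\le2N$. ∎

*Proof of Theorem 2.* Either $N<m^{1/3}$, or $H(N)\ge\gamma_0N^3/m$, or one of the events $\mathcal B_T$ occurs. Hence

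$$\mathbb E(N^3)\le m+\frac m{\gamma_0}\mathbb E(H(N))+Km^4e^{-\gamma m^{1/5}}.$$

The last term is bounded. Lemma 1, together with $L\ge4$ and $C\le2N$, gives $\mathbb E(C^3)\le Km\,\mathbb E(L)$. By Jensen's inequality,

$$\frac{\mathbb E(C)}{\mathbb E(L)}\le\frac{(Km)^{1/3}}{\mathbb E(L)^{2/3}}\le(Km)^{1/3}. \qquad∎$$

### A.4 Proof of Theorem 3

Again assume $m\le n$. The hypotheses imply $\ell^2\le m$. Set

$$h=2\Big\lceil\frac n{2\ell}\Big\rceil,\qquad q=\Big\lceil\frac{\lambda n}{4\ell^2}\Big\rceil .$$

Then $n/\ell\le h\le2n/\ell$, $1\le q\le h/2$, and $q\asymp\lambda n/\ell^2$.

Start from the chessboard matrix with entries $(i+j)\bmod2$. Overwrite the block $\{1,2\}\times\{h+1,\dots,n\}$ with ones and the block $\{3,\dots,m\}\times[h]$ with zeros. Finally, change the last $q$ entries of row $1$ to zero. Call the result $M^*$, and let $\mathbf r,\mathbf c$ be its margins.

The *trap* $U$ consists of rows $1,2$ and columns $1,\dots,h$. All other vertices are *outer*. For every $M\in\Sigma(\mathbf r,\mathbf c)$, the out-degrees are as follows.

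- Each trap column has out-degree $1$.
- The two trap rows have out-degrees $h/2+q$ and $h/2$.
- Each outer row has out-degree at least $n/2$.
- Each outer column has out-degree between $\lfloor m/2\rfloor$ and $\lceil m/2\rceil+1$.

There are $2h$ arcs inside $U$, so exactly $q$ arcs leave $U$. Call a column *leaky* if it is an endpoint of one of these arcs. There are at most $q$ leaky columns.

*The cost.* At least $h/2$ trap columns are not leaky. Each of them points to a trap row, and every outer row points to it. So from any outer row, the walk is at a trap row two steps later with probability at least $1/(2\ell)$. Let $\zeta$ be the time of the third visit to the set of trap rows. Comparison with three geometric waiting times gives, from every starting vertex,

$$\tau\le\zeta,\qquad\mathbb E(\zeta^3)\le K\ell^3. \tag{5}$$

Call a step from an outer vertex *free* if it reaches an outer vertex that is new and not leaky. At a time $t\le3\ell$, such a step fails to be free with conditional probability at most

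$$\max\Big\{\frac{2(h+q+t)}n,\ \frac{3(2+t)}m\Big\}\le\frac{12}\ell\le\frac12.$$

Hence a run of steps that starts at an outer vertex and ends by time $3\ell$ is entirely free with conditional probability at least $(1-12/\ell)^{3\ell}\ge\gamma$. Moreover, $V_0$ is an outer row with probability at least $1/4$. Together with (5), this proves $\mathbb E(C)\asymp\ell$.

*The upper bound on the loop.* Let $\chi$ be the first time at a leaky column. If $\chi>\tau$ and $V_{\tau-1}\in U$, then the loop lies in $U$. It has length four, because $U$ has only two rows. Therefore

$$\mathbb E(L)\le4+\mathbb E(\tau;\,V_{\tau-1}\notin U)+\mathbb E(\tau;\,\chi\le\tau).$$

Outer vertices have out-degree at least $m/3$. By (5), the middle term is at most

$$\mathbb E\sum_{t<\tau}(t+1)\frac{3t}m=O(\ell^3/m)=O(\lambda).$$

We turn to the last term. We have $\mathbb P(\chi=0)\le q/n$. A step reaches a leaky column with probability at most $2q/n$ from an outer row and at most $2q/h$ from a trap row. Trap rows are visited at most twice before $\tau$. The strong Markov property at $\chi$ and (5) now give

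$$
\begin{aligned}
\mathbb E(\tau;\,\chi\le\tau)&\le\mathbb E(\chi+K\ell;\,\chi\le\tau)\\
&\le\frac{K\ell q}n+\mathbb E\Big[(\tau+K\ell)\Big(\frac{2q\tau}n+\frac{4q}h\Big)\Big]\\
&=O(q\ell^2/n)=O(\lambda).
\end{aligned}
$$

Thus $\mathbb E(L)=O(\lambda)$ for every $M\in\Sigma(\mathbf r,\mathbf c)$.

*The lower bound on the loop.* Take $M=M^*$ and integers $t_1,t_2\in[\ell/4,\ell/2]$. Consider the event that the walk does the following, in order.

1. It starts at an outer row and makes $2t_1$ free steps.
2. It passes through a trap column to row $1$.
3. It moves to a leaky column.
4. It makes $2t_2+1$ free steps.
5. It passes through a new trap column to row $1$.

The successive conditional probabilities are at least $\gamma/4$, $1/(2\ell)$, $q/h$, $\gamma$ and $1/(4\ell)$. On this event $L=2t_2+4\ge\ell/2$. There are $\Omega(\ell^2)$ choices of $(t_1,t_2)$, and they give disjoint events. Hence $\mathbb E(L)=\Omega(\ell q/h)=\Omega(\lambda)$.

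*The remaining properties.* In $M^*$, the trap and its complement each induce a strongly connected graph, since both are chessboard blocks. There are arcs between them in both directions. Every arc therefore lies on a directed cycle. Reversing that cycle changes the corresponding entry and preserves the margins, so no entry is constant.

Finally, fix any $M\in\Sigma(\mathbf r,\mathbf c)$. For distinct outer rows $i,k$, let $x_{ik}$ count the columns with a one in row $i$ and a zero in row $k$. Each of the at least $n/2$ outer columns has at least $m/3$ ones and at least $m/3$ zeros in outer rows. The average of $x_{ik}$ is therefore at least $n/18$.

Outer row sums differ by at most one, so $x_{ki}\ge x_{ik}-1$. By Jensen's inequality, the average of $x_{ik}x_{ki}$ is $\Omega(n^2)$. This product is the number of checkerboards in rows $i,k$. Hence a positive fraction of all $2\times2$ submatrices are checkerboards. ∎

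### A.5 Proof of Theorem 4

By the map $M\mapsto(1-M)^\top$, it suffices to treat $\mathbf r_{\max}\le\Delta n$. Put $\kappa=1/(1-\Delta)$, so that $n/\kappa\le z_i\le n$. In this subsection constants may depend on $\kappa$, and $\|\cdot\|$ is the Euclidean norm.

The definition of $\rho$ gives $n(p_k-p_i)\le\rho(i,k)\le np_k$. Therefore

$$p_k-p_i\le Q(i,k)\le\kappa p_k. \tag{6}$$

Let $\pi$ be a stationary law of $Q$, and put $\bar Q=(Q+Q^2)/2$.

**Lemma 3.** *For every row $i$ and every integer $g\ge1$,*

$$\|\bar Q^g(i,\cdot)-\pi\|_{\mathrm{TV}}\le\varepsilon_g:=\Big(1-\frac1{6\kappa}\Big)^g.$$

*Proof.* For probability vectors $\alpha,\alpha'$, define the overlap $\omega(\alpha,\alpha')=\sum_v\min\{\alpha_v,\alpha'_v\}$. It equals one minus the total-variation distance. It is jointly concave and does not decrease when the same kernel is applied to both arguments.

Let $O_j$ be the set of rows with a one in column $j$, and let $O_j^c$ be the other rows. Since $P(j,\cdot)$ is uniform on $O_j$,

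$$\omega\big(P(j,\cdot),P(j',\cdot)\big)+P(j,O_{j'}^c)+P(j',O_j^c)\ge1.$$

Fix rows $i,i'$, and average over independent $j\sim P(i,\cdot)$ and $j'\sim P(i',\cdot)$. One of the three terms has mean at least $1/3$. If it is the first, concavity gives $\omega(Q(i,\cdot),Q(i',\cdot))\ge1/3$.

Otherwise we may assume by symmetry that it is the second. Then $\phi(j'):=Q(i,O_{j'}^c)$ has mean at least $1/3$ over the $z_{i'}$ columns $j'$ to which $i'$ points. For each such column, both $P^3(i,j')$ and $P(i',j')$ are at least $\phi(j')/n$. These two laws thus have overlap at least $1/(3\kappa)$. One more step gives $\omega(Q^2(i,\cdot),Q(i',\cdot))\ge1/(3\kappa)$.

In every case, $\omega(\bar Q(i,\cdot),\bar Q(i',\cdot))\ge1/(6\kappa)$. So $\bar Q$ contracts total-variation distance by the factor $1-1/(6\kappa)$. ∎

**Lemma 4.** *For all integers $0\le s<t$ and all $x\ge0$,*

$$\mathbb P(V_s=V_t)\le\kappa^2\sigma^2, \tag{7}$$

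$$\mathbb P(\sigma\tau>x)\le Ke^{-\gamma x}. \tag{8}$$

*Proof.* For (7), we may assume $t-s$ is even. Given the path up to time $s$, the vertex $V_t$ equals a specified column with probability at most $\kappa/n$. By (6), it equals a specified row $k$ with probability at most $\kappa p_k$.

For $s\ge2$, we have $\mathbb P(V_s=k)\le\kappa p_k$. For $s\le1$, we have $\mathbb P(V_s=k)\le1/m$, because the initial entry is uniform. Since $1/m\le\|p\|^2$, summing over vertices proves (7).

For (8) we use a second-moment argument of the kind in Kim et al. (2010). Averaging the lower bound in (6) against $\pi$ gives $\pi_k\ge p_k-\langle\pi,p\rangle$. Multiply by $p_k$ and sum to obtain $2\langle\pi,p\rangle\ge\|p\|^2$. Hence $\|\pi\|\ge\|p\|/2$.

Choose $g=g(\kappa)$ with $\varepsilon_g\le1/(16\kappa^2)$. Let $(Y_t)$ be a chain with kernel $W=\bar Q^gQ$ and an arbitrary starting row. It can be realized by observing the row chain at random intervals of length between $1$ and $2g+1$. For every $u\ge1$, Lemma 3 and (6) give

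$$W^u(i,k)\le\kappa p_k,\qquad\pi_k\le\kappa p_k,\qquad|W^u(i,k)-\pi_k|\le\varepsilon_g\kappa p_k.$$

For $1\le s<t$, it follows that

$$\mathbb P(Y_s=Y_t)\ge\|\pi\|^2-2\varepsilon_g\kappa^2\|p\|^2\ge\|p\|^2/8.$$

Let $T=\lceil1/\|p\|\rceil+1$, and let $X$ count the pairs $1\le s<t\le T$ with $Y_s=Y_t$. Then $\mathbb E(X)\ge1/16$. The joint law of any $d$ of the variables $Y_1,\dots,Y_T$ is at most $\kappa^dp^{\otimes d}$. Two pairs involve two, three or four distinct times, and $\sum_kp_k^3\le\|p\|^3$. Therefore

$$\mathbb E(X^2)\le\sum_{d=2}^4(\kappa T\|p\|)^d\le K,$$

so $\mathbb P(X>0)\ge\mathbb E(X)^2/\mathbb E(X^2)\ge\gamma$.

Every window of $(2g+1)T$ row steps thus contains a repetition with conditional probability at least $\gamma$. Iterating gives $\mathbb P(\tau>t)\le Ke^{-\gamma t\|p\|}$. Theorem 1 also gives $\mathbb P(\tau>t)\le Ke^{-\gamma t/\sqrt n}$. Since $\max\{\|p\|,n^{-1/2}\}\ge\sigma/\sqrt2$, this proves (8). ∎

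*Proof of Theorem 4.* By (8), $\mathbb E(\tau)=O(1/\sigma)$, and there is a constant $x$ with $\mathbb P(\tau>x/\sigma)\le1/4$. By (7) and a union bound,

$$\mathbb P(L\le y,\ \tau\le x/\sigma)\le\kappa^2xy\sigma.$$

Taking $y=1/(4\kappa^2x\sigma)$ gives $\mathbb P(L>y)\ge1/2$. Since $4\le L\le\tau=C+1$, we conclude that $\mathbb E(C)\asymp\mathbb E(L)\asymp1/\sigma$.

Now take a sequence with $\mathbb E(C)\to\infty$, or equivalently $\sigma\to0$. Put $w=\lceil\sigma^{-1/2}\rceil$ and $g=\lceil\sigma^{-1/4}\rceil$. Starting at $B_0$, divide the walk alternately into *gaps* and *blocks*. A block lasts $w$ row steps and includes all $2w+1$ of its vertices. The number of row steps in a gap is a sum of $g$ independent uniform variables on $\{1,2\}$. The gap lengths are independent of each other and of the walk.

By Lemma 3, the conditional law of the first row of a block, given the earlier blocks, is within $\varepsilon_g$ of $\pi$. We can therefore couple the first $\lceil1/\sigma\rceil$ blocks with the first terms of an infinite i.i.d. sequence of blocks. The coupling fails with probability at most $\lceil1/\sigma\rceil\varepsilon_g=o(1)$.

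In the i.i.d. sequence, let $I$ be the first index whose block shares a vertex with an earlier block. Take the first such vertex in block $I$, and let $J<I$ index the earlier block containing it. This index is unique because the earlier blocks are pairwise disjoint. The event $\{I=i\}$ is invariant under permutations of the first $i-1$ blocks. Hence

$$\text{given }I,\text{ the index }J\text{ is uniform on }[I-1]. \tag{9}$$

Fix $x>0$ and condition on the gap lengths. The number of pairs of times $s<t\le x/\sigma$ that do not lie in two different blocks is

$$O_x\Big(\frac1\sigma\Big(w+\frac g{w\sigma}\Big)\Big)=o(\sigma^{-2}).$$

By (7), with probability tending to one, none of these pairs has $V_s=V_t$. Letting $x$ grow and using (8), we find that $\tau$ lies in block $I$ and $\tau-L$ lies in block $J$ with probability tending to one.

Every time in block $u$ equals $2wu+O(w+gu)$. Since $\sigma w\to0$, $g/w\to0$, and $\sigma\tau$ is tight,

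$$\sigma(\tau-2wI)\to0,\qquad\sigma(\tau-L-2wJ)\to0\qquad\text{in probability}. \tag{10}$$

Also, (7) gives $\mathbb P(\sigma\tau\le\epsilon)\le\kappa^2\epsilon^2$ for every $\epsilon>0$. Thus $I\to\infty$ and $L/\tau-(1-J/I)\to0$ in probability. By (9), $L/C$ converges in distribution to the uniform law on $[0,1]$.

Finally, by (10), $\sigma(2L-\tau)$ differs from $2\sigma w(I-2J)$ by a term tending to zero in probability. The latter variable has a symmetric law by (9). Every subsequential limit of $\sigma(2L-\tau)$ is therefore symmetric. These variables are uniformly integrable by (8), since $|2L-\tau|\le\tau$. Their means consequently tend to zero, so $2\mathbb E(L)-\mathbb E(C)=o(1/\sigma)$. Dividing by $\mathbb E(L)\asymp1/\sigma$ completes the proof. ∎

## References

Barkema, G. T. and Newman, M. E. J. (1998). Monte Carlo simulation of ice models. *Physical Review E* 57, 1155–1166.

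Bencs, F., Goldberg, L. A., Jenssen, M., Jerrum, M., Pete, G., Regts, G. and Yin, Y. (2026). On the self-intersection time of non-backtracking random walks. arXiv:2608.09729.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.

Camarri, M. and Pitman, J. (2000). Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electronic Journal of Probability* 5, paper 2.

Dozier, B. (2026). The birthday paradox for non-backtracking walks on regular graphs. arXiv:2608.26321.

Fu, W., Qin, Q. and Wang, G. (2026). Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Kim, J. H., Montenegro, R., Peres, Y. and Tetali, P. (2010). A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm. *Annals of Applied Probability* 20, 495–521.

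Nie, Z., Wang, G. and Zhang, P. (2026). The Snake algorithm: A rejection-free sampler for binary matrices with fixed margins. arXiv:2608.17531.
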